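\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\He}{{\rm He}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[Gaussian Means over Tangent Subspaces]{Gaussian Means over Tangent Subspaces and the Zeros of Hermite Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a closed bounded convex subset of $l^2$ with more than one point, and let $f$ be a Borel function in $L^q$ of the standard Gaussian measure, with $q>1$. Suppose that the Gaussian Radon transform of $f$ vanishes on the affine subspaces of codimension $m$ tangent to $K$. We prove that $f=0$ almost everywhere, unless $m=1$ and $K$ is asymptotically a ball whose radius is a positive zero of a Hermite polynomial. We also find all exceptional ellipsoids and their null spaces.
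\end{abstract}

\maketitle

\section{Introduction}

Let $L$ be a closed affine subspace of finite codimension in $l^2$, and let $f$ be a bounded Borel function of the first $k$ coordinates. Peterson and Sengupta \cite[Theorem 2.1]{PS} proved that if the coordinate projection maps $L$ onto $\R^k$, then
\begin{equation}\label{E:PS}
\lim_{N\to\infty}\int_{L\cap S^{N-1}(\sqrt N)}f\,d\bar\sigma=\int_{\R^\infty}f\,d\mu_L .
\end{equation}
Here $\bar\sigma$ is normalized surface measure and $\mu_L$ is the standard Gaussian measure $\mu$ conditioned on $L$. The right side is the Gaussian Radon transform $Gf(L)$.

This formula gives $G$ two finite-dimensional models, one flat and one spherical, and they disagree about how much data is needed to determine a function. In $\R^N$ the hyperplanes at a fixed positive distance from the origin miss every function supported inside the ball they envelop. On a sphere, the slices at a fixed distance from the center determine every continuous function, unless the distance belongs to a countable dense exceptional set. The latter phenomenon is known as the `freak theorem'. We ask which behavior persists in the limit, and we allow any convex set in place of the ball: \emph{do the Gaussian means over the subspaces tangent to one convex set determine a function?}

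\subsection{Summary of results}
Call a closed bounded convex set $K\subset l^2$ with at least two points a \emph{body}. It need not have interior points. We consider Borel functions that lie in $L^q(\mu)$ for some $q>1$, and for the moment we call $K$ exceptional if a nonzero such function has zero mean on almost all tangent hyperplanes. Precise definitions are in section \ref{s:main}.

Our main result, Theorem \ref{T:main}, says that an exceptional body is round at infinity, with an algebraic radius. There is a positive zero $r$ of a Hermite polynomial $\He_n$ such that, for small $\delta$, the projection of $K$ onto some subspace of codimension $O(\delta^{-2n-4})$ lies between the balls of radii $r-\delta$ and $r+\delta$. Even for such a body, the tangent means together with the moments of the single order $n$ determine the function.

For ellipsoids we obtain a necessary and sufficient condition (Theorem \ref{T:ell}). The exceptional ones are exactly the nondegenerate Hilbert--Schmidt perturbations of balls of Hermite radius, and we compute their null spaces. In codimension two or more no body is exceptional (Theorem \ref{T:codim}). For bounded functions the exceptional distances of the freak theorem disappear in the limit: if the spherical means in (\ref{E:PS}) tend to $0$ for all $L$ of one codimension at one positive distance from the origin, then $f=0$ almost everywhere (Corollary \ref{C:ball}). The condition $q>1$ is needed, since in $L^1(\mu)$ uniqueness fails for centered balls of every radius (subsection \ref{ss:ex}).

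\subsection{Related work}
Formula (\ref{E:PS}) was proved for hyperplanes by Sengupta \cite{Sen}, and it has been extended in \cite{PS2,Alam}. The problem of slices of one radius on a sphere goes back to Radon \cite{Radon}. See Ungar \cite{Ungar}, who treated caps and gave the theorem its name, Schneider \cite{Schn}, Berenstein and Zalcman \cite{BZ}, and Rubin \cite{Rubin}. The exceptional distances there come from zeros of Gegenbauer polynomials. The proofs diagonalize a rotation-invariant operator, a method that is not available for a general body.

The closest uniqueness results in infinite dimensions are the support theorems of Becnel and Sengupta \cite{BS}, Becnel \cite{Bec}, Bogachev and Lukintsova \cite{BL}, and Holmes and Sengupta \cite{HS}. For example, \cite[Theorem 4.1]{HS} concerns a bounded continuous function whose transform vanishes on \emph{all} hyperplanes that miss a bounded convex set. We use only two hyperplanes in each direction and no continuity, and we recover that theorem in section \ref{s:aws}. Holmes and Sengupta \cite{HS2} expressed the transforms of multiple stochastic integrals through Hermite polynomials. A computation of that kind already shows that a centered ball of Hermite radius is exceptional; our subject is the converse, for arbitrary bodies. Boman \cite{Boman} studied a different problem about tangent hyperplanes in $\R^N$, in which the transform is supported on them.

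Several ingredients are borrowed. Bounds for the Radon transform over one freely chosen hyperplane in each direction are familiar from Oberlin and Stein \cite{OS}, and the expansion of an integer power that we use for a dimension-free bound is in the spirit of Drury \cite{Drury}. The first nonvanishing moment plays a role like the one it has in Agranovsky and Quinto \cite{AQ}. Hermite polynomials are known to govern the zeros of solutions of the heat equation, both for large time \cite{Chung,Ishii} and near a multiple zero \cite{AF,PoS}. We prove the version that we need in section \ref{s:heat}. The arithmetic input is Schur's irreducibility theorem \cite{Schur1,Schur2}.

\section{The Gaussian Radon Transform on Tangent Subspaces}\label{s:main}

We regard $\R^N$ as a subspace of $l^2$ and write $\R^\infty_0=\cup_N\R^N$. The measure $\mu$ is the product of standard Gaussian measures on $\R^\infty$, and $\norm{\cdot}_q$ is the norm of $L^q(\mu)$. For $\xi\in l^2$ let $\hat\xi(x)=\sum_j\xi_jx_j$, the sum converging in $L^2(\mu)$. Let $\gamma_\tau$ be the centered Gaussian density on $\R$ of variance $\tau^2$, and let $\gamma=\gamma_1$. The Hermite polynomials are defined by $(-1)^n\gamma^{(n)}=\He_n\gamma$. Their zeros are real and simple.

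For linearly independent $\zeta=(\zeta_1,\ldots,\zeta_m)$ in $l^2$ and $y\in\R^m$, put
$$L(\zeta,y)=\{x\in l^2:\la x,\zeta_1\ra=y_1,\ldots,\la x,\zeta_m\ra=y_m\}.$$
If $L$ is such a subspace, $p_L$ is its point of least norm, and $P_L$ is the orthogonal projection onto $L-p_L$, then $\mu_L$ is given by
\begin{equation}\label{E:muL}
\int e^{i\hat\xi}\,d\mu_L=\exp\Bigl(i\la\xi,p_L\ra-\tfrac12\norm{P_L\xi}^2\Bigr),\qquad\xi\in\R^\infty_0 .
\end{equation}
The transform $Gf(L)=\int f\,d\mu_L$ is defined when $f$ is $\mu_L$-integrable.

Let $\cF$ be the space of real Borel functions on $\R^\infty$ that belong to $L^q(\mu)$ for some $q\in(1,\infty)$. `Nonzero' will mean not $\mu$-almost everywhere zero. For $f\in\cF$, let $\rho_\xi$ be the image of the signed measure $f\mu$ under $\hat\xi$, and let
$$M_k(\xi)=\int f\,\hat\xi^{\,k}\,d\mu$$
be its $k$-th moment. By H\"older's inequality, $|\rho_\xi|$ has finite exponential moments and $M_k$ is a continuous homogeneous polynomial on $l^2$. If all the $M_k$ vanish, then so do all the $\rho_\xi$, and hence $f$. Thus for nonzero $f$ there is a least $n$ with $M_n\not\equiv0$, which we call the \emph{order} of $f$. The set $\{M_n\ne0\}$ is open and dense.

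Let $K$ be a body. Its support function is $h(\xi)=\max_{x\in K}\la x,\xi\ra$, which is Lipschitz with constant $R=\sup_{x\in K}\norm x$. An affine subspace is \emph{tangent} to $K$ if it meets $K$ and lies in a hyperplane $L(\xi,h(\xi))$, $\xi\neq0$.

We say that $f$ is \emph{invisible from $K$ in codimension $m$} if, for all large $N$ and Lebesgue almost every $\zeta\in(\R^N)^m$, we have $Gf(L)=0$ for every $L=L(\zeta,y)$ that is tangent to $K$ and for which $Gf(L)$ is defined. This is weaker than vanishing on all tangent subspaces. When $m=1$ we just say \emph{invisible}, and we call $K$ \emph{exceptional} if some nonzero $f\in\cF$ is invisible from it. We will see after Lemma \ref{L:bound} that the invisible functions in $\cF$ form a vector space, and that a change on a $\mu$-null set does not affect membership in it.

Finally, $K$ has \emph{asymptotic radius} $r$ if for every $\delta>0$ there is a closed subspace $W$ of finite codimension such that
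\begin{equation}\label{E:round}
|h(u)-r|\le\delta\qquad\hbox{for all unit vectors $u\in W$.}
\end{equation}
For $\delta<r$ this says that the projection of $K$ onto $W$ lies between the centered balls of radii $r\pm\delta$. A body has at most one asymptotic radius, and it is unchanged by translations and rotations.

\begin{theorem}\label{T:main}
Suppose that a nonzero $f\in\cF$, of order $n$, is invisible from a body $K$.
\begin{itemize}
\item[(i)] $K$ has an asymptotic radius $r$, with $r>0$ and $\He_n(r)=0$. As $\delta\to0$, the subspace in (\ref{E:round}) can be chosen of codimension $O(\delta^{-2n-4})$.
\item[(ii)] Every nonzero function in $\cF$ invisible from $K$ has order $n$.
\item[(iii)] $K$ is the only body of asymptotic radius $r$ from which $f$ is invisible.
\end{itemize}
\end{theorem}

For instance, no compact body is exceptional, since its asymptotic radius is $0$. By (ii), a function invisible from $K$ is determined by $M_n$. By (i) and (iii), a nonzero function can be invisible from two different bodies only if their asymptotic radii are different zeros of the same Hermite polynomial. In particular, this never happens for two different congruent bodies.

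An \emph{ellipsoid} is a set $K=\{a+A^{1/2}x:\norm x\le1\}$, where $a\in l^2$ and $A\ne0$ is a bounded nonnegative self-adjoint operator.

\begin{theorem}\label{T:ell}
The ellipsoid $K$ is exceptional if and only if $A=r^2C$, where $r$ is a positive zero of some $\He_n$, the operator $C$ is invertible, and $C-I$ is Hilbert--Schmidt. In that case $f\in\cF$ is invisible from $K$ if and only if
\begin{equation}\label{E:kernel}
\int e^{i\hat\xi}f\,d\mu=i^n\la T,\xi^{\otimes n}\ra\exp\Bigl(i\la a,\xi\ra-\tfrac12\la C\xi,\xi\ra\Bigr),\qquad\xi\in l^2,
\end{equation}
for some $T$ in the $n$-th symmetric Hilbert tensor power of $l^2$. Every such $T$ occurs.
\end{theorem}

For the centered ball of radius $r$ this null space is the $n$-th Wiener chaos.

\begin{theorem}\label{T:codim}
If $f\in\cF$ is invisible from a body in some codimension $m\ge2$, then $f=0$ almost everywhere.
\end{theorem}

Single points have to be excluded from these theorems, since a bounded odd function has zero mean on every subspace through the origin.

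\begin{cor}\label{C:ball}
Let $m\ge1$ and $r>0$. A bounded Borel function that is invisible in codimension $m$ from a ball of radius $r$ is zero almost everywhere. In particular, let $f$ be a bounded Borel function on $\R^k$, and suppose that the spherical means in (\ref{E:PS}) tend to $0$ for every $L$ of codimension $m$ that lies at distance $r$ from the origin and projects onto $\R^k$. Then $f=0$ almost everywhere.
\end{cor}

\section{Slices with Random Normals}\label{s:random}

In (\ref{E:PS}) the subspace is fixed and a point ranges over a sphere of high dimension. Our main tool, Proposition \ref{P:random}, is a limit formula in which the normal vectors are spread over a high-dimensional space instead.

For linearly independent $\zeta\in(\R^N)^m$, let $\varphi_\zeta$ be the density of the Gaussian vector $\hat\zeta=(\hat\zeta_1,\ldots,\hat\zeta_m)$ under $\mu$, and set
$$\cR f(\zeta,y)=\varphi_\zeta(y)\,Gf\bigl(L(\zeta,y)\bigr).$$
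By (\ref{E:muL}), $\mu_{L(\zeta,y)}$ is the product of the standard Gaussian measure on $L(\zeta,y)\cap\R^N$, centered at the point of least norm, with standard Gaussian measures in the later coordinates. It depends continuously on $(\zeta,y)$ in the weak topology. For bounded continuous $f$, Fubini's theorem shows that $\cR f(\zeta,\cdot)$ is the continuous density of the image of $f\mu$ under $\hat\zeta$.

Fix $\xi\in\R^\infty_0$ and $\tau>0$, and take $N$ so large that $\xi\in\R^N$. With independent standard Gaussian vectors $g_1,\ldots,g_m$ in $\R^N$, we form the random normals
\begin{equation}\label{E:zeta}
\zeta_1=\xi+\frac{\tau g_1}{\sqrt N},\qquad\zeta_j=\frac{g_j}{\sqrt N}\quad(2\le j\le m).
\end{equation}
The law of $\zeta$ is equivalent to Lebesgue measure. We write $\E$ for expectation over the $g_j$.

\subsection{A bound independent of the dimension}

\begin{lemma}\label{L:bound}
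Let $\ell\ge2$ be an integer and $N\ge2m\ell+4$. For every Borel map $Y:(\R^N)^m\to\R^m$ and every Borel function $f\ge0$,
\begin{equation}\label{E:bound}
\E\,\cR f\bigl(\zeta,Y(\zeta)\bigr)\le2^m\tau^{-1}\norm f_{\ell/(\ell-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Take independent copies $\zeta^1,\ldots,\zeta^\ell$ of $\zeta$, and let $\Delta$ be the Gram determinant of these $m\ell$ vectors. Then $\Delta^{1/2}$ is the product of the distances from each vector to the span of its predecessors. Given the predecessors, such a distance has the form $c\norm{v+g}/\sqrt N$, where $v$ is fixed and $g$ is standard Gaussian in a space of dimension $d\ge N-m\ell$. Here $c=\tau$ for the copies of $\zeta_1$, and $c=1$ otherwise. We have
$$\E e^{-s\norm{v+g}^2}=(1+2s)^{-d/2}e^{-s\norm v^2/(1+2s)}\le(1+2s)^{-d/2}.$$
Integration over $s>0$ gives $\E\norm{v+g}^{-2}\le1/(d-2)\le2/N$. So the reciprocal of the distance has conditional expectation at most $2/c$, and
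$$\E\,\Delta^{-1/2}\le(2^m/\tau)^\ell .$$

Let $\chi_\epsilon$ be the uniform probability density on the centered ball of radius $\epsilon$ in $\R^m$, and let $D_\epsilon(x)=\E\,\chi_\epsilon\bigl(Y(\zeta)-\hat\zeta(x)\bigr)$. For fixed $\zeta^1,\ldots,\zeta^\ell$, the joint density of $\hat\zeta^1,\ldots,\hat\zeta^\ell$ under $\mu$ is at most $\Delta^{-1/2}$. Hence
$$\int D_\epsilon^\ell\,d\mu=\E\int\prod_{j=1}^\ell\chi_\epsilon\bigl(Y(\zeta^j)-\hat\zeta^j\bigr)\,d\mu\le(2^m/\tau)^\ell .$$
If $f\ge0$ is bounded and continuous, Fatou's lemma bounds the left side of (\ref{E:bound}) by $\liminf_{\epsilon\to0}\int fD_\epsilon\,d\mu$. So H\"older's inequality proves (\ref{E:bound}) for such $f$.

It follows that $\nu(S)=\E\,\cR1_S(\zeta,Y(\zeta))$ is a finite Borel measure on $\R^\infty$. By duality there is $D$ with $\norm D_\ell\le2^m/\tau$ such that $\nu$ and $D\mu$ give the same integral to every bounded continuous function. Therefore $\nu=D\mu$, and (\ref{E:bound}) holds for all Borel $f\ge0$.
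\end{proof}

Take $m=1$ and $Y=h$. The lemma shows that for $f\in\cF$ and large $N$, the number $\cR f(\zeta,h(\zeta))$ is defined for almost every $\zeta\in\R^N$, and that changing $f$ on a $\mu$-null set changes it only on a null set of $\zeta$. The other tangent hyperplane with normal $\zeta$ is $L(-\zeta,h(-\zeta))$. Thus $f$ is invisible from $K$ exactly when
\begin{equation}\label{E:invis}
\cR f\bigl(\zeta,h(\zeta)\bigr)=0\quad\hbox{for almost every $\zeta\in\R^N$, for all large $N$.}
\end{equation}

\subsection{The large-$N$ limit}
For $f\in\cF$, $\xi\in l^2$, $y\in\R$ and $\tau>0$, define
\begin{equation}\label{E:U}
U(\xi,y,\tau)=\int f\,\gamma_\tau(y-\hat\xi)\,d\mu=(\rho_\xi*\gamma_\tau)(y).
\end{equation}
For fixed $\tau$ this is continuous in $(\xi,y)$, by H\"older's inequality and the fact that $\gamma_\tau$ is Lipschitz.

\begin{prop}\label{P:random}
Let $f\in\cF$ and let $\zeta$ be as in (\ref{E:zeta}). For each $N$ let $Y=(Y_1,\ldots,Y_m)$ be any Borel function of $\zeta$. Then, as $N\to\infty$,
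$$\cR f(\zeta,Y)-U(\xi,Y_1,\tau)\,\gamma(Y_2)\cdots\gamma(Y_m)\to0\qquad\hbox{in probability.}$$
\end{prop}

\begin{proof}
Both terms are linear in $f$. If $f\in L^q(\mu)$, choose $\ell$ with $\ell/(\ell-1)\le q$. By Lemma \ref{L:bound} and the bound $|U|\le\norm f_1/\tau$, the expected absolute value of each term is at most $2^m\tau^{-1}\norm f_q$ for large $N$. Trigonometric polynomials in finitely many coordinates are dense in $L^q(\mu)$. By Markov's inequality it therefore suffices to treat $f=e^{i\hat w}$ with $w\in\R^\infty_0$.

For this $f$, the functions $y\mapsto\cR f(\zeta,y)$ and $y\mapsto U(\xi,y_1,\tau)\gamma(y_2)\cdots\gamma(y_m)$ have Fourier transforms $e^{-Q_N/2}$ and $e^{-Q/2}$, where
$$Q_N(t)=\Bigl\lVert w+\sum_jt_j\zeta_j\Bigr\rVert^2,\qquad Q(t)=\norm{w+t_1\xi}^2+\tau^2t_1^2+\sum_{j\ge2}t_j^2 .$$
By the law of large numbers, the coefficients of $Q_N$ converge in probability to those of $Q$. The quadratic part of $Q$ is positive definite, so $\int|e^{-Q_N/2}-e^{-Q/2}|\,dt\to0$ in probability. By Fourier inversion, the supremum over $y$ of the difference of the two functions tends to $0$ in probability.
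\end{proof}

\section{Invisible Functions}\label{s:proofs}

In this section we prove the results of section \ref{s:main}. We use four lemmas in one variable, which are proved independently in section \ref{s:heat}.

\subsection{From the support function to zeros of a heat flow}
Let $K$ be a body and $g$ a standard Gaussian vector in $\R^N$. For $\xi\in l^2$ and $\tau\ge0$ put
$$b_N(\xi,\tau)=\E\,h\bigl(\xi+\tau g/\sqrt N\bigr).$$
These functions are uniformly Lipschitz and vanish at $(0,0)$. Since $l^2$ is separable, a subsequence converges pointwise. We fix such a subsequence and denote the limit by $b$. Then $b$ is positively homogeneous in $(\xi,\tau)$, and
\begin{gather}
|b(\xi,\tau)-b(\xi',\tau')|\le R\bigl(\norm{\xi-\xi'}+|\tau-\tau'|\bigr),\label{E:lip}\\
h(\xi)\le b(\xi,\tau)\le h(\xi)+r\tau,\qquad\hbox{where $r=b(0,1)$.}\label{E:sand}
\end{gather}
The two inequalities in (\ref{E:sand}) come from Jensen's inequality and the subadditivity of $h$. In particular $r\ge0$, $b(\xi,0)=h(\xi)$, and $b(\xi,\tau)/\tau\to r$ as $\tau\to\infty$.

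\begin{prop}\label{P:nodal}
If $f\in\cF$ is invisible from $K$, then
$$U\bigl(\xi,b(\xi,\tau),\tau\bigr)=0\qquad\hbox{for all $\xi\in l^2$ and $\tau>0$.}$$
\end{prop}

\begin{proof}
By continuity we may assume that $\xi\in\R^\infty_0$. Let $\zeta=\xi+\tau g/\sqrt N$. Proposition \ref{P:random} and (\ref{E:invis}) give $U(\xi,h(\zeta),\tau)\to0$ in probability. By the Gaussian Poincar\'e inequality, the variance of $h(\zeta)$ is at most $R^2\tau^2/N$. So $h(\zeta)\to b(\xi,\tau)$ in probability along our subsequence.
\end{proof}

In the terminology of section \ref{s:heat}, $b(\xi,\cdot)$ is a nodal curve of $\rho_\xi$ of slope $r$.

\subsection{Proof of Theorem \ref{T:main}}
Fix a unit vector $\theta$ with $M=M_n(\theta)\ne0$. The measure $\rho_\theta$ has order $n$, so Lemma \ref{L:nodal} gives $\He_n(r)=0$, where $r=b(0,1)$.

\emph{Step 1: $r>0$.} Suppose that $r=0$. Then $b(\xi,\tau)=h(\xi)$ by (\ref{E:sand}). Since $U(-\xi,y,\tau)=U(\xi,-y,\tau)$, Proposition \ref{P:nodal} shows that $\rho_\xi*\gamma_\tau$ vanishes at both $h(\xi)$ and $-h(-\xi)$, for every $\tau$. Choose distinct $x,x'\in K$. These two numbers differ whenever $\la x-x',\xi\ra\ne0$, and then $\rho_\xi=0$ by Lemma \ref{L:reflect}. Thus $M_n$ vanishes on a dense set, which is a contradiction.

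\emph{Step 2: few directions have $h$ far from the zeros of $\He_n$.} Let $Z$ be the zero set of $\He_n$, and let $0<\delta<1$. Call a unit vector $w\perp\theta$ \emph{bad} if ${\rm dist}(h(w),Z)\ge\delta$. Suppose that $w_1,\ldots,w_k$ are orthonormal and bad. We claim that
\begin{equation}\label{E:count}
k\le c\,\delta^{-2n-4}.
\end{equation}
Here and below the constants do not depend on $\delta$, $k$ or the $w_j$.

For $0<s<1$ put $\kappa=\sqrt{1+s^2}$ and $y_j=b(s\theta+w_j,s)$. By (\ref{E:lip}) we have $|y_j-h(w_j)|\le2Rs$, and so Lemma \ref{L:expand} gives
\begin{align*}
U(s\theta,y_j,\kappa)&=\frac1\kappa\int\gamma\Bigl(\frac{y_j}\kappa-\frac s\kappa x\Bigr)\,d\rho_\theta(x)\\
&=s^n\Bigl[\frac M{n!}(\He_n\gamma)\bigl(h(w_j)\bigr)+O(s)\Bigr].
\end{align*}
The zeros of $\He_n$ are simple, so $|(\He_n\gamma)(z)|\ge c_1{\rm dist}(z,Z)$ on $[-R,R]$, with $c_1>0$. Taking $s=c_2\delta$ with a small constant $c_2>0$, we obtain signs $\epsilon_j=\pm1$ and a constant $c_3>0$ such that
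\begin{equation}\label{E:lower}
-\epsilon_j\,U(s\theta,y_j,\kappa)\ge c_3\delta^{n+1}.
\end{equation}

Now consider the random variables
$$X_j=\gamma_s(y_j-s\hat\theta-\hat w_j)-\gamma_\kappa(y_j-s\hat\theta)$$
on $(\R^\infty,\mu)$. By Proposition \ref{P:nodal}, $\int fX_j\,d\mu=-U(s\theta,y_j,\kappa)$. Given $\hat\theta$, the $X_j$ are independent, have mean zero because $\gamma_s*\gamma=\gamma_\kappa$, and are bounded by $1/s$. Let $f\in L^q(\mu)$ and let $q'<\infty$ be the conjugate exponent. Hoeffding's inequality, applied conditionally on $\hat\theta$, gives $\lVert\sum_j\epsilon_jX_j\rVert_{q'}\le c_4\sqrt k/s$. Summing (\ref{E:lower}) over $j$, we find
$$k\,c_3\delta^{n+1}\le\int f\sum_j\epsilon_jX_j\,d\mu\le\frac{c_4\norm f_q\sqrt k}{c_2\delta}.$$
This proves (\ref{E:count}).

\emph{Step 3: the asymptotic radius.} Let $3\delta$ be less than the distance between any two points of $Z$. Take a maximal orthonormal family of bad vectors, possibly empty, and let $W$ be the orthogonal complement of this family and of $\theta$. By (\ref{E:count}), $W$ has codimension $O(\delta^{-2n-4})$. Its unit sphere is connected and contains no bad vector. Hence there is a single $z\in Z$ such that $|h-z|<\delta$ on that sphere.

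Let $P$ be the orthogonal projection onto $W$. For a standard Gaussian vector $g$ in $\R^N$,
$$\bigl|h(g)-z\norm{Pg}\bigr|\le\delta\norm{Pg}+R\norm{g-Pg}.$$
Since $\E\norm{g-Pg}^2$ is at most the codimension of $W$, we have $\E\norm{Pg}/\sqrt N\to1$. Dividing by $\sqrt N$, taking expectations and passing to the limit gives $|r-z|\le\delta$. As $r\in Z$, it follows that $z=r$. This proves (i).

\emph{Step 4: uniqueness.} If a nonzero function of order $n'$ is invisible from $K$, then $\He_{n'}(r)=0$ by (i), and so $n'=n$ by Lemma \ref{L:schur}. This proves (ii).

Suppose that $f$ is also invisible from a body $K'$ of asymptotic radius $r$, and let $h'$ and $b'$ be the functions attached to $K'$. Step 3, applied to $K'$, shows that $b'(0,1)=r$. Whenever $M_n(\xi)\ne0$, the functions $b(\xi,\cdot)$ and $b'(\xi,\cdot)$ are nodal curves of the same slope for the nonzero measure $\rho_\xi$. They coincide by Lemma \ref{L:nodal}, and letting $\tau\to0$ gives $h(\xi)=h'(\xi)$. Such $\xi$ are dense, so $K=K'$. This proves (iii). \qed

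\subsection{Proof of Theorem \ref{T:ell}}
We recall two standard facts. First, the multiple Wiener integral $I_n$ maps the $n$-th symmetric tensor power of $l^2$ boundedly into every $L^p(\mu)$ with $p<\infty$. The difference $I_n(\xi^{\otimes n})-\hat\xi^{\,n}$ is a polynomial in $\hat\xi$ of degree less than $n$, and
\begin{equation}\label{E:chaos}
\int e^{i\hat\xi}I_n(S)\,d\mu=i^n\la S,\xi^{\otimes n}\ra e^{-\norm\xi^2/2};
\end{equation}
see \cite{Janson}. Second, let $a\in l^2$, let $C$ be bounded, positive and invertible, and let $\nu$ be the Gaussian measure on $\R^\infty$ with mean $a$ and covariance $C$. By the Feldman--H\'ajek theorem \cite{Bog}, $\nu$ is equivalent to $\mu$ if $C-I$ is Hilbert--Schmidt, and singular to $\mu$ otherwise.

The measure $\nu$ is the image of $\mu$ under the map $\Psi$ with coordinates $a_j+\widehat{C^{1/2}e_j}$, where $(e_j)$ is the standard basis. For a symmetric tensor $T$ put
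$$\nu_T=\Psi_*\bigl(I_n(S)\mu\bigr),\qquad S=(C^{-1/2})^{\otimes n}T.$$
By (\ref{E:chaos}), the Fourier transform of $\nu_T$ on $\R_0^\infty$ is the right side of (\ref{E:kernel}). Also $\nu_T\ll\nu$. The density $d\nu_T/d\nu$ is given by the conditional expectation of $I_n(S)$ given $\Psi$, and so it lies in every $L^p(\nu)$ with $p<\infty$.

\emph{Necessity.} Let a nonzero $f\in\cF$ of order $n$ be invisible from $K$. Let $r$ be the asymptotic radius and $C=A/r^2$. The support function is
$$h(\xi)=\la a,\xi\ra+r\la C\xi,\xi\ra^{1/2}.$$
Averaging (\ref{E:round}) over $\pm u$ shows that the compression of $C-I$ to $W$ has norm $O(\delta)$. Hence $C-I$ is a norm limit of operators of finite rank. It follows that $\norm{(C-I)g}/\sqrt N\to0$ in mean square, and therefore
$$b(\xi,\tau)=\la a,\xi\ra+r\sqrt{\la C\xi,\xi\ra+\tau^2}.$$

Fix $\xi$ with $\sigma^2=\la C\xi,\xi\ra>0$, and put $\alpha=\la a,\xi\ra$. Let $\rho'$ be the measure with density
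$$\frac{M_n(\xi)}{n!}(-1)^n\gamma_\sigma^{(n)}(x-\alpha).$$
Its moments of orders $0,\ldots,n$ agree with those of $\rho_\xi$. The function $\rho'*\gamma_\tau$ contains the factor $\He_n\bigl((y-\alpha)/\sqrt{\sigma^2+\tau^2}\bigr)$, which vanishes at $y=b(\xi,\tau)$. Thus $b(\xi,\cdot)$ is a nodal curve of $\rho_\xi-\rho'$ of slope $r$. If this measure were nonzero it would have an order $n'>n$, and Lemma \ref{L:nodal} would give $\He_{n'}(r)=0$, contrary to Lemma \ref{L:schur}. So $\rho_\xi=\rho'$.

The functional $S\mapsto\frac1{n!}\int fI_n(S)\,d\mu$ is bounded, so it is represented by a symmetric tensor $T$. Since $f$ has order $n$, we have $\la T,\xi^{\otimes n}\ra=M_n(\xi)/n!$. Integrating $e^{ix}$ against $\rho_\xi=\rho'$ now gives (\ref{E:kernel}) for a dense set of $\xi$, and hence for all $\xi$.

Suppose that $Cw=0$ with $w\ne0$, and replace $\xi$ by $\xi+tw$ in (\ref{E:kernel}). As $t\to\infty$ the left side tends to $0$ by the Riemann--Lebesgue lemma, because the image of $e^{i\hat\xi}f\mu$ under $\hat w$ is absolutely continuous. The modulus of the right side is a fixed positive multiple of $|M_n(\xi+tw)|$. So the polynomial $t\mapsto M_n(\xi+tw)$ is zero for every $\xi$, which is impossible. Thus $C$ is injective, and it is invertible because $C-I$ is compact.

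Now (\ref{E:kernel}) says that $f\mu=\nu_T$. This nonzero measure is absolutely continuous with respect to both $\mu$ and $\nu$. These are therefore not mutually singular, and $C-I$ is Hilbert--Schmidt.

\emph{Sufficiency.} Let $r,n,C$ be as in the theorem, and let $T$ be given. Then $\nu$ is equivalent to $\mu$; put $D=d\nu/d\mu$. Let $(v_j)$ be an orthonormal basis with $Cv_j=c_jv_j$, and let $\alpha_j=\la a,v_j\ra$. The $\hat v_j$ generate the Borel sets up to null sets. They are independent standard Gaussians under $\mu$, and independent Gaussians with means $\alpha_j$ and variances $c_j$ under $\nu$. So $D$ is the almost sure limit of the products of the one-dimensional density ratios. Choose $s>1$ such that the numbers $d_j=s-(s-1)c_j$ have a positive lower bound. Fatou's lemma and Gaussian integration give
$$\int D^s\,d\mu\le\prod_jc_j^{(1-s)/2}d_j^{-1/2}\exp\Bigl(\frac{s(s-1)\alpha_j^2}{2d_j}\Bigr).$$
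The logarithm of the $j$-th factor is $O\bigl((c_j-1)^2+\alpha_j^2\bigr)$, so the product is finite. Let $f=d\nu_T/d\mu$ and $q=(s+1)/2$. By the Cauchy--Schwarz inequality,
$$\int|f|^q\,d\mu=\int\Bigl|\frac{d\nu_T}{d\nu}\Bigr|^qD^{q-1}\,d\nu\le\Bigl\lVert\frac{d\nu_T}{d\nu}\Bigr\rVert_{L^{2q}(\nu)}^q\Bigl(\int D^s\,d\mu\Bigr)^{1/2}<\infty.$$
Thus $f\in\cF$, and $f$ satisfies (\ref{E:kernel}).

It remains to show that any $f\in\cF$ satisfying (\ref{E:kernel}) is invisible. By (\ref{E:kernel}), the marginal of $f\mu$ on $\R^N$ has a density in the Schwartz class. Dividing it by the standard Gaussian density gives a continuous version $f_N$ of the conditional expectation of $f$ given $x_1,\ldots,x_N$. For $\zeta\in\R^N$, integrating out the later coordinates does not change $\cR f(\zeta,y)$ where it is defined. Together with Lemma \ref{L:bound}, this gives $\cR f(\zeta,h(\zeta))=\cR f_N(\zeta,h(\zeta))$ for almost every $\zeta$, when $N$ is large.

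Now $\cR f_N(\zeta,\cdot)$ is an ordinary Radon transform of a Schwartz function. It is continuous, and its Fourier transform at $t$ is (\ref{E:kernel}) with $\xi=t\zeta$. Hence, with $\alpha=\la a,\zeta\ra$ and $\sigma^2=\la C\zeta,\zeta\ra$,
$$\cR f_N(\zeta,y)=\la T,\zeta^{\otimes n}\ra\,\sigma^{-n}\He_n\Bigl(\frac{y-\alpha}\sigma\Bigr)\gamma_\sigma(y-\alpha).$$
This vanishes at $y=\alpha+r\sigma=h(\zeta)$, which proves (\ref{E:invis}). \qed

\subsection{Proof of Theorem \ref{T:codim}}
For $\zeta\in(\R^N)^m$, let $K_\zeta\subset\R^m$ be the compact convex image of $K$ under $x\mapsto(\la x,\zeta_j\ra)_{j\le m}$. A point $z$ belongs to its boundary $\partial K_\zeta$ exactly when
\begin{equation}\label{E:bdry}
\max_{t\in\R^m,\ \norm t=1}\Bigl[\la t,z\ra-h\Bigl(\sum_jt_j\zeta_j\Bigr)\Bigr]=0.
\end{equation}
If this holds and $\zeta$ is linearly independent, then $L(\zeta,z)$ is tangent to $K$. Indeed it meets $K$, and a maximizing $t$ gives a supporting hyperplane that contains it.

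Choose distinct $x,x'\in K$ and $\xi\in\R^\infty_0$ with $\la x-x',\xi\ra\ne0$. Let $y$ lie strictly between $\la x,\xi\ra$ and $\la x',\xi\ra$. Take $\zeta$ as in (\ref{E:zeta}) with $\tau=1$. Let $\Omega_N$ be the event that $y$ lies between $\la x,\zeta_1\ra$ and $\la x',\zeta_1\ra$ and that $\norm{\zeta_j}\le2$ for $j\ge2$. Its probability tends to $1$.

On $\Omega_N$ the compact set $K_\zeta\cap\{z_1=y\}$ is nonempty. Since $m\ge2$ it contains a point of $\partial K_\zeta$, for example one that maximizes $z_2$. By (\ref{E:bdry}), the set $\{(\zeta,z):z\in\partial K_\zeta,\ z_1=y\}$ is closed, and its sections over $\zeta$ are compact. It therefore has a Borel selection $Y(\zeta)$ over $\Omega_N$ \cite[Theorem 18.18]{Kechris}. Put $Y=0$ off $\Omega_N$.

For large $N$, the number $\cR f(\zeta,Y)$ is almost surely defined, by Lemma \ref{L:bound}, and so it is zero almost surely on $\Omega_N$. On this event $Y_1=y$ and $\gamma(Y_j)\ge\gamma(2R)$ for $j\ge2$. Proposition \ref{P:random} now forces $U(\xi,y,1)=0$. Thus the entire function $\rho_\xi*\gamma$ vanishes on an interval, and so $\rho_\xi=0$. This holds for a dense set of $\xi$. Hence every $M_k$ vanishes and $f=0$ almost everywhere. \qed

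\subsection{Proof of Corollary \ref{C:ball}}
For the first assertion, Theorem \ref{T:codim} allows us to assume that $m=1$. Suppose that $f$ is bounded, nonzero and invisible from the ball. Then (\ref{E:kernel}) holds with $C=I$ and $n\ge2$. The conditional expectation $f_N$ is therefore a polynomial multiplied by $\exp(a_1x_1+\cdots+a_Nx_N)$. A bounded function of this form is constant, and the constant is $\int f\,d\mu=0$. As this holds for all $N$, we get $f=0$, a contradiction.

For the second assertion, note that the subspaces tangent to the centered ball of radius $r$ lie at distance $r$ from the origin. If $N\ge k+m$, then for almost every $\zeta\in(\R^N)^m$ the $\zeta_j$ remain linearly independent after their first $k$ coordinates are deleted. Every $L(\zeta,y)$ then projects onto $\R^k$. So (\ref{E:PS}) shows that $f$ is invisible from the ball in codimension $m$. \qed

\subsection{Three examples}\label{ss:ex}
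In these examples $f$ is a continuous function of one coordinate, and its mean vanishes on \emph{every} tangent hyperplane. Let $F$ be continuous and integrable on $\R$, with integrable Fourier transform $\widetilde F(t)=\int e^{itx}F(x)\,dx$. Put $f(x)=F(x_1)/\gamma(x_1)$. For a unit vector $u\in l^2$, the law of $x_1$ under $\mu_{L(u,y)}$ is Gaussian with mean $u_1y$ and variance $1-u_1^2$. It follows that
\begin{equation}\label{E:one}
\gamma(y)\,Gf\bigl(L(u,y)\bigr)=\frac1{2\pi}\int e^{-ity}\,\widetilde F(u_1t)\,e^{-(1-u_1^2)t^2/2}\,dt.
\end{equation}
In the first two examples $r$ is any positive zero of $\He_n$.

\emph{Corollary \ref{C:ball} fails for ellipsoids arbitrarily close to a ball.} Take $\widetilde F(t)=(it)^ne^{-\sigma^2t^2/2}$ with $0<\sigma<1$. Then $f$ is bounded. The right side of (\ref{E:one}) is $(-u_1)^n\gamma_\kappa^{(n)}(y)$, where $\kappa^2=1-(1-\sigma^2)u_1^2$. It vanishes at $y=\pm r\kappa$, that is, on the hyperplanes tangent to the centered ellipsoid with semi-axes $\sigma r,r,r,\ldots$. So every radius allowed by Theorem \ref{T:main} occurs even for bounded $f$.

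\emph{Exceptional bodies need not be ellipsoids.} Take $\widetilde F(t)=(it)^n(1+i\epsilon t)e^{-t^2/2}$ with small $\epsilon>0$. Then
$$Gf\bigl(L(u,y)\bigr)=u_1^n\bigl[\He_n(y)+\epsilon u_1\He_{n+1}(y)\bigr].$$
By the implicit function theorem this vanishes at $y=\psi(\epsilon u_1)$, where $\psi$ is smooth near $0$ and $\psi(0)=r$. Let $h(\xi)=\norm\xi\,\psi(\epsilon\xi_1/\norm\xi)$. At a unit vector $u$, the Hessian of $h$ annihilates $u$ and equals $rI+O(\epsilon)$ on $u^\perp$, uniformly in $u$. Hence $h$ is convex for small $\epsilon$, and it is the support function of a body from which $f$ is invisible. This body is not an ellipsoid, because $|\widetilde F|$ is not a constant times $|t|^n$ times a Gaussian, as (\ref{E:kernel}) would require.

\emph{In $L^1(\mu)$ every radius is exceptional.} Let $r>0$ be arbitrary. For $\alpha\ge2$ take $\widetilde F_\alpha(t)=|t|^\alpha e^{-t^2/2}$. Two integrations by parts give $F_\alpha(x)=O(x^{-2})$, so $f\in L^1(\mu)$. The right side of (\ref{E:one}) is $|u_1|^\alpha F_\alpha(y)$. Now $F_\alpha(r)/F_\alpha(0)$ is the mean of $\cos(rX_\alpha)$, where $X_\alpha$ has the chi distribution with $\alpha+1$ degrees of freedom. As $\alpha\to\infty$, $X_\alpha-\sqrt\alpha$ converges in law to a centered Gaussian of variance $1/2$. Hence
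$$F_\alpha(r)/F_\alpha(0)=e^{-r^2/4}\cos(r\sqrt\alpha)+o(1).$$
By continuity $F_\alpha(r)=0$ for some $\alpha$. The corresponding $f$ has zero mean on every hyperplane at distance $r$ from the origin.

\section{Passage to Abstract Wiener Spaces}\label{s:aws}

Let $B$ be the completion of an infinite-dimensional real separable Hilbert space $H$ in a measurable norm. For a closed affine subspace $L\subset H$, let $\mu^B_L$ be the Borel measure on $B$ constructed in \cite[Theorem 2.1]{HS}. Its characteristic function is given by (\ref{E:muL}), with $\xi$ ranging over $B^*\subset H$. The Wiener measure is $\mu^B=\mu^B_H$.

\begin{theorem}\label{T:aws}
Let $K\subset H$ be a body, let $m\ge1$, and let $f$ be a real Borel function in $L^q(\mu^B)$ for some $q>1$. Suppose that $\int_Bf\,d\mu^B_L=0$ for every closed affine subspace $L$ of codimension $m$ that is tangent to $K$ and for which the integral is defined. Then $f=0$ almost everywhere in each of the following cases:
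\begin{itemize}
\item[(i)] $m\ge2$;
\item[(ii)] no positive zero of a Hermite polynomial is an asymptotic radius of $K$;
\item[(iii)] $K$ is a ball and $f$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a sequence in $B^*$ that separates the points of $B$, and orthonormalize it in $H$. This gives $\phi_1,\phi_2,\ldots\in B^*$ that separate points and form an orthonormal basis of $H$. The map $J=(\phi_1,\phi_2,\ldots):B\to\R^\infty$ is a continuous injection between Polish spaces, and hence a Borel isomorphism onto a Borel set \cite[\S15.A]{Kechris}. It maps $H$ isometrically onto $l^2$, and comparison of characteristic functions gives $J_*\mu^B_L=\mu_{J(L)}$ and $J_*\mu^B=\mu$. Extend $f\circ J^{-1}$ by zero off $J(B)$. The extension lies in $\cF$ and is invisible from $J(K)$ in codimension $m$. Now apply Theorems \ref{T:main} and \ref{T:codim} and Corollary \ref{C:ball}.
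\end{proof}

Any bounded subset of $H$ lies in the interior of a ball of transcendental radius, and case (ii) applies to that ball. Since $\mu^B$ charges every nonempty open set, a bounded continuous function with zero means on the tangent hyperplanes of this one ball vanishes identically. This contains \cite[Theorem 4.1]{HS}.

\section{Some Facts on Hermite Zeros and Heat Flow}\label{s:heat}

Here we prove the lemmas in one variable that were used in section \ref{s:proofs}.

\subsection{Common zeros}
Schur \cite{Schur1,Schur2} proved that $\He_n(x)$ is irreducible over $\mathbb Q$ for even $n\ge4$, and that $\He_n(x)/x$ is irreducible over $\mathbb Q$ for odd $n\ge3$.

\begin{lemma}\label{L:schur}
A nonzero number is a zero of at most one Hermite polynomial.
\end{lemma}

\begin{proof}
Suppose that $r\ne0$ is a zero of $\He_n$ and of $\He_{n'}$, with $n<n'$. Then $n\ge2$, so $n'\ge3$. By Schur's theorem $r$ has degree at least $n'-1$ over $\mathbb Q$, which forces $n'=n+1$. The recurrence $\He_{k+1}=x\He_k-k\He_{k-1}$ then gives $\He_0(r)=0$, which is false.
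\end{proof}

\subsection{Nodal curves}
Let $\rho$ be a signed measure on $\R$ with $\int e^{c|x|}\,d|\rho|(x)<\infty$ for all $c$. If $\rho\ne0$, its \emph{order} is the index of its first nonzero moment. A \emph{nodal curve of slope $r$} for $\rho$ is a Lipschitz function $\beta$ on $(0,\infty)$ such that
$$(\rho*\gamma_\tau)\bigl(\beta(\tau)\bigr)=0\quad\hbox{for all $\tau>0$,}\qquad\lim_{\tau\to\infty}\beta(\tau)/\tau=r.$$

\begin{lemma}\label{L:reflect}
If $\rho*\gamma_\tau$ vanishes at two fixed points $c_1\ne c_2$ for every $\tau>0$, then $\rho=0$.
\end{lemma}

\begin{proof}
The image of $\rho$ under $x\mapsto(x-c_j)^2$ has zero Laplace transform, and so it is zero. This means that reflection in $c_j$ carries $\rho$ to $-\rho$. Composing the two reflections, we see that the finite measure $|\rho|$ is invariant under translation by $2(c_1-c_2)$. Hence it is zero.
\end{proof}

\begin{lemma}\label{L:expand}
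Let $\rho$ have order $n$ and $n$-th moment $M$. Then, as $s\downarrow0$,
\begin{equation}\label{E:expand}
s^{-n}\int\gamma(z-sx)\,d\rho(x)=\frac M{n!}\He_n(z)\gamma(z)+O(s),
\end{equation}
uniformly in $z\in\R$. The same holds after differentiation in $z$.
\end{lemma}

\begin{proof}
Expand $\gamma(z-sx)$ and $\gamma'(z-sx)$ to order $n$ in $sx$. All derivatives of $\gamma$ are bounded, so the remainders are $O(|sx|^{n+1})$, uniformly in $z$. The terms of degree less than $n$ integrate to zero against $\rho$.
\end{proof}

\begin{lemma}\label{L:nodal}
Let $\rho\ne0$ have order $n$. The slope of any nodal curve of $\rho$ is a zero of $\He_n$, and two nodal curves of the same slope coincide.
\end{lemma}

\begin{proof}
If $\beta$ is a nodal curve of slope $r$, then the left side of (\ref{E:expand}) vanishes at $s=1/\tau$, $z=\beta(\tau)/\tau$. Letting $\tau\to\infty$ gives $\He_n(r)=0$. This zero is simple. By the differentiated form of (\ref{E:expand}), the left side is strictly monotone in $z$ on a fixed interval around $r$, for all small $s$. So two nodal curves $\beta_1,\beta_2$ of slope $r$ agree for large $\tau$.

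Let $t_0$ be the infimum of those $t>0$ for which $\beta_1=\beta_2$ on $[\sqrt t,\infty)$, and suppose that $t_0>0$. Put $y_0=\beta_1(\sqrt{t_0})=\beta_2(\sqrt{t_0})$. The function $v(y,t)=(\rho*\gamma_{\sqrt t})(y)$ is smooth and satisfies $v_t=\frac12v_{yy}$. Also $v(\cdot,t_0)$ is entire and not identically zero, so it vanishes at $y_0$ to some finite order $d\ge1$. Apply Taylor's formula at $(y_0,t_0)$ to $v$ and to $v_y$, replacing each $\partial_t$ by $\frac12\partial_y^2$. As $\lambda\downarrow0$ we obtain
\begin{equation}\label{E:blow}
\begin{split}
\lambda^{-d}v(y_0+\lambda z,t_0-\lambda^2)&\to\partial_y^dv(y_0,t_0)\sum_{j+2k=d}\frac{z^j(-1/2)^k}{j!\,k!}\\
&=\frac{\partial_y^dv(y_0,t_0)}{d!}\,\He_d(z)
\end{split}
\end{equation}
in $C^1[-1,1]$. The left side vanishes at the points
$$z_i(\lambda)=\lambda^{-1}\Bigl[\beta_i\bigl(\sqrt{t_0-\lambda^2}\bigr)-y_0\Bigr],\qquad i=1,2,$$
and these are $O(\lambda)$ because the $\beta_i$ are Lipschitz. Hence $\He_d(0)=0$. This zero is simple, so for small $\lambda$ the left side of (\ref{E:blow}) is strictly monotone on a fixed interval around $0$. Therefore $z_1(\lambda)=z_2(\lambda)$ for all small $\lambda$, contradicting the choice of $t_0$. Thus $t_0=0$ and $\beta_1=\beta_2$.
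\end{proof}

\end{document}
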